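\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\Gc{\mathcal{G}}
\def\Vc{\mathcal{V}}
\def\sX{\mathsf{X}}
\def\Reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\def\bb{\mathbf{b}}
\def\eb{\mathbf{e}}
\def\gb{\mathbf{g}}
\def\qb{\mathbf{q}}
\def\rb{\mathbf{r}}
\def\ub{\mathbf{u}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\bxb{\bar{\mathbf{x}}}
\def\bzb{\bar{\mathbf{z}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Regret Analysis of Coordinate Dual Averaging\\ by Induction on Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
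Lee, Nedi\'c, and Raginsky proved $O(\sqrt T)$ regret bounds for two decentralized algorithms, \textbf{ODA-C} and \textbf{ODA-PS}, in which each agent sets one coordinate of a joint decision. We give a short, self-contained proof of both bounds, with constants no larger than theirs. The hard case is \textbf{ODA-PS}, which runs on time-varying digraphs. Its original analysis rests on two convergence theorems for products of stochastic matrices. We replace both with one induction, which shows that the total disagreement of a set of agents holding a fraction $p$ of the push-sum weight never exceeds a constant times $p(1-p)$.
\end{abstract}

\section{Introduction}

In decentralized online optimization, agents who communicate only with their neighbors try to perform as well as the best centralized decision in hindsight. Most work treats costs that are sums of local functions; see, for example, \cite{DAW,NO}. Lee, Nedi\'c, and Raginsky \cite{LNR} treat nonseparable costs, with one coordinate of the decision assigned to each agent. They combine Nesterov's dual averaging \cite{Nesterov} with the dynamics of Li and Marden \cite{LiMarden} on a fixed graph (\textbf{ODA-C}), and with the push-sum protocol of Kempe et al.\ \cite{KDG} on time-varying digraphs (\textbf{ODA-PS}). Their main result is an explicit $O(\sqrt T)$ regret bound for each algorithm \cite[Theorems 3 and 5]{LNR}.

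Most of the work lies in bounding the disagreement among the agents under push-sum. In \cite{LNR}, the iterates are expanded in products of column-stochastic matrices. These products are approximated by a moving rank-one matrix, and the errors are carried through a ratio and summed. The approximation is quoted from Nedi\'c and Olshevsky \cite{NO}. They derive it, by reversing time, from two different consensus theorems: one for general digraphs, and one, from \cite{NOOT}, that gives polynomial constants for regular digraphs. The later analysis of push-sum by Lin and Liu \cite{LinLiu} starts from the same approximation. A direct Doeblin argument would shorten the general case, but its constants are exponential even for regular digraphs. Pan et al.\ \cite{Pan} analyze nonseparable costs with a one-step contraction, but for a different algorithm on a fixed undirected graph.

Our proof uses no matrix products and no convergence theorem for push-sum. We show directly that one inequality, imposed on every set of agents, is preserved in time (Lemma~\ref{lem:cut}). The only computation is the variance of a sum of independent random variables. The same lemma serves general and regular digraphs, and its constant is polynomial in the network size, the connectivity period, and the reciprocal of the smallest push-sum weight. None of the cited results is used in the proofs.

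The lemma is closest in spirit to the stability proofs for load balancing in \cite{AKK,BFM}, which bound the loads of sets of nodes by induction on time. Bounding a set's excess by a concave function of its mass goes back to Lov\'asz and Simonovits \cite{LS}, and averaging over a random set with the same expected mass is the idea of evolving sets \cite{MP,Erb}. Our random set is one step of the voter model, whose mass martingale appears in \cite{HP}. Our contribution is to combine these ideas into an invariant for perturbed push-sum. The arguments of Sections~\ref{sec:basic} and~\ref{sec:C} are standard \cite{Nesterov,DAW,LNR}, and we write them out to make the proof complete.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:basic} reduces the regret to the disagreement. Sections~\ref{sec:C} and~\ref{sec:PS} treat \textbf{ODA-C} and \textbf{ODA-PS}. Section~\ref{sec:conclusion} concludes.

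{\bf Notation:} Subscripts index agents and superscripts index coordinates. The norm $\|\cdot\|$ is Euclidean, $\eb_1,\dots,\eb_n$ is the standard basis of $\Reals^n$, and $\one=\sum_i\eb_i$. The second largest singular value of a matrix $A$ is $\sigma_2(A)$.

\section{Problem formulation}\label{sec:problem}

Let $\Vc=\{1,\dots,n\}$ be a set of $n\ge2$ agents, and let $\sX\subset\Reals$ be a compact interval of length $D_\sX>0$. In round $t\ge1$, agent $i$ plays $x^i(t)\in\sX$. The network then pays $f_t(\xb(t))$, where $\xb(t)=(x^1(t),\dots,x^n(t))$ and $f_t:\sX^n\to\Reals$ is convex. The \emph{network regret} is
\[
R(T)=\sum_{t=1}^T f_t(\xb(t))-\inf_{\xb\in\sX^n}\sum_{t=1}^T f_t(\xb).
\]
All our estimates hold for each realized sequence of costs, so the costs may be chosen adaptively.

There are two communication models. In both, every agent has a self-loop.
\begin{enumerate}
\item[(G1)] The agents use a fixed connected undirected graph.
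\item[(G2)] In round $t\ge0$ the agents use a digraph $\Gc(t)$. For some integer $B\ge1$, the union of the digraphs over each \emph{block} $\{(\ell-1)B+1,\dots,\ell B\}$, $\ell\ge1$, is strongly connected.
\end{enumerate}
The digraph $\Gc(0)$ is left unspecified in \cite{LNR}. When $B=1$ we take it to be strongly connected, like all the others; the remark after Theorem~\ref{thm:PS} removes this convention. A digraph is \emph{regular} if all its in-degrees and out-degrees are equal.

\section{The basic algorithm and regret bound}\label{sec:basic}

Let $\psi:\sX^n\to[0,\infty)$ be continuous and $1$-strongly convex, and let $C=\max\psi$. Define
\[
\Pi(\zb,\alpha)=\argmin_{\xb\in\sX^n}\Big\{\la\zb,\xb\ra+\frac1\alpha\psi(\xb)\Big\}.
\]
If $F$ is the function in braces and $\hat\xb=\Pi(\zb,\alpha)$, then strong convexity gives
\begin{equation}\label{eq:growth}
F(\xb)\ge F(\hat\xb)+\frac1{2\alpha}\|\xb-\hat\xb\|^2\qquad\text{for all }\xb\in\sX^n.
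\end{equation}

Fix positive nonincreasing step sizes $\alpha(t)$. In both algorithms, agent $i$ holds an estimate $\yb_i(t)\in\Reals^n$ of the accumulated update
\[
\bzb(t)=\sum_{s=0}^{t-1}\ub(s),\qquad \ub(s)=(u_1(s),\dots,u_n(s)).
\]
For $t\ge1$, it computes a primal point, an action, and a local update by
\begin{equation}\label{eq:alg}
\xb_i(t)=\Pi(\yb_i(t),\alpha(t-1)),\qquad x^i(t)=x_i^i(t),\qquad u_i(t)=\la\nabla f_t(\xb_i(t)),\eb_i\ra .
\end{equation}
The algorithms differ only in how they form $\yb_i(t)$.

\begin{assumption}\label{as:L}
Each $f_t$ is $L$-Lipschitz on $\sX^n$.
\end{assumption}

\begin{assumption}\label{as:G}
Each $f_t$ is differentiable, and $\nabla f_t$ is $G$-Lipschitz on $\sX^n$.
\end{assumption}

It follows that $|u_i(t)|\le L$ for $t\ge1$. The initial updates $u_i(0)$ may be any numbers obeying the same bound, which the proofs in \cite{LNR} also require.

We compare the agents with the centralized point $\bxb(t)=\Pi\big(\sum_{s=1}^{t-1}\ub(s),\alpha(t-1)\big)$.

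\begin{theorem}\label{thm:basic}
Under Assumption~\ref{as:L}, for arbitrary updates $\ub(t)$, arbitrary actions $\xb(t)$, and all $T\ge1$,
\[
R(T)\le\frac{C}{\alpha(T)}+\sum_{t=1}^T\Big(\frac{\alpha(t-1)}2\|\ub(t)\|^2+L\|\xb(t)-\bxb(t)\|+\sqrt n D_\sX\|\nabla f_t(\bxb(t))-\ub(t)\|\Big),
\]
where $\nabla f_t$ may be any subgradient.
\end{theorem}

\begin{proof}
Let $F_t$ be the function that $\bxb(t)$ minimizes, and let $m_t=F_t(\bxb(t))$. Since $\psi\ge0$ and the step sizes do not increase, \eqref{eq:growth} gives, for every $\xb\in\sX^n$,
\begin{align*}
F_{t+1}(\xb)\ge F_t(\xb)+\la\ub(t),\xb\ra
&\ge m_t+\frac{\|\xb-\bxb(t)\|^2}{2\alpha(t-1)}+\la\ub(t),\xb\ra\\
&\ge m_t+\la\ub(t),\bxb(t)\ra-\frac{\alpha(t-1)}2\|\ub(t)\|^2 .
\end{align*}
The last expression is therefore at most $m_{t+1}$. Fix $\xb\in\sX^n$, sum over $t$, and use $m_1\ge0$ and $m_{T+1}\le F_{T+1}(\xb)$ to get
\[
\sum_{t=1}^T\la\ub(t),\bxb(t)-\xb\ra\le\frac C{\alpha(T)}+\sum_{t=1}^T\frac{\alpha(t-1)}2\|\ub(t)\|^2 .
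\]
Assumption~\ref{as:L} and convexity give
\[
f_t(\xb(t))-f_t(\xb)\le L\|\xb(t)-\bxb(t)\|+\la\nabla f_t(\bxb(t)),\bxb(t)-\xb\ra .
\]
Replacing the gradient here by $\ub(t)$ costs at most $\sqrt nD_\sX\|\nabla f_t(\bxb(t))-\ub(t)\|$. Summing over $t$ finishes the proof.
\end{proof}

Since $\|\xb(t)-\bxb(t)\|\le\sum_i\|\xb_i(t)-\bxb(t)\|$, this contains the generic bound \cite[Theorem 1]{LNR}, whose updates start at $t=1$. We now express it through the \emph{disagreement}
\[
\Delta=\sup_{t\ge1}\Big(\sum_{i=1}^n\|\yb_i(t)-\bzb(t)\|^2\Big)^{1/2}.
\]

\begin{corollary}\label{cor:basic}
Let Assumptions~\ref{as:L}--\ref{as:G} hold, and let $\alpha(t)=1/\sqrt{t+1}$. If $K\ge\Delta+nL$, then algorithm \eqref{eq:alg} satisfies
\begin{equation}\label{eq:regret}
R(T)\le\big[nL^2+2K(L+\sqrt nGD_\sX)\big]\sqrt T+C\sqrt{T+1}\qquad\text{for all }T\ge1.
\end{equation}
\end{corollary}

\begin{proof}
Let $\xb=\Pi(\zb,\alpha)$ and $\xb'=\Pi(\zb',\alpha)$. Adding the two corresponding instances of \eqref{eq:growth} gives $\|\xb-\xb'\|^2\le\alpha\la\zb-\zb',\xb'-\xb\ra$, so $\Pi(\cdot,\alpha)$ is $\alpha$-Lipschitz. As $\bxb(t)=\Pi(\bzb(t)-\ub(0),1/\sqrt t)$, we obtain
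\[
\Big(\sum_i\|\xb_i(t)-\bxb(t)\|^2\Big)^{1/2}\le\frac{\Delta+\sqrt n\|\ub(0)\|}{\sqrt t}\le\frac K{\sqrt t}.
\]
The $i$th coordinates of $\xb(t)-\bxb(t)$ and $\nabla f_t(\bxb(t))-\ub(t)$ are bounded in absolute value by $\|\xb_i(t)-\bxb(t)\|$ and $G\|\xb_i(t)-\bxb(t)\|$. These two vectors thus have norms at most $K/\sqrt t$ and $GK/\sqrt t$. Apply Theorem~\ref{thm:basic} with $\|\ub(t)\|^2\le nL^2$ and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$.
\end{proof}

It remains to bound $\Delta$. For this we use nothing about the updates except $|u_i(t)|\le L$.

\section{\textbf{ODA-C} and its regret bound}\label{sec:C}

\subsection{\textbf{ODA-C}}

This algorithm uses model (G1), a weight vector $\rb$, and a nonnegative matrix $M$ supported on the edges of the graph.

\begin{assumption}\label{as:M}
The vector $\rb$ is a positive probability vector, $M\one=\one$, and $r_iM_{ij}=r_jM_{ji}$ for all $i,j$.
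\end{assumption}

With the message policy of \cite{LNR}, the estimates start at $\yb_i(0)=0$ and obey
\begin{equation}\label{eq:C}
\yb_i(t+1)=\sum_jM_{ij}\yb_j(t)+\frac{u_i(t)}{r_i}\eb_i .
\end{equation}
Put $r_*=\min_ir_i$ and $\|\gb\|_\rb^2=\sum_ir_ig_i^2$. The spectral gap $\lambda$ of \cite{LNR} is the largest number such that $\|M\gb\|_\rb^2\le(1-\lambda)\|\gb\|_\rb^2$ whenever $\la\rb,\gb\ra=0$. We assume $\lambda>0$, since otherwise the bound is void.

\subsection{Full regret analysis}

The following lemma lets $M$ vary with time, so that we can reuse it in Section~\ref{sec:PS}.

\begin{lemma}\label{lem:spectral}
Let $0\le\sigma<1$. Suppose that in each round the matrix $M$ in \eqref{eq:C} satisfies $M\one=\one$, $\rb^\top M=\rb^\top$, and $\|M\gb\|_\rb\le\sigma\|\gb\|_\rb$ whenever $\la\rb,\gb\ra=0$. Then
\[
\Delta\le\frac{\sqrt nL}{r_*(1-\sigma)}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate $k$, and let $g_i(t)=y_i^k(t)-\bar z^k(t)$. Then $\gb(0)=0$ and
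\[
\gb(t+1)=M\gb(t)+u_k(t)\,(\eb_k/r_k-\one).
\]
The vector $\eb_k/r_k-\one$ is orthogonal to $\rb$, and its squared $\rb$-norm is $1/r_k-1\le1/r_*$. By induction, $\la\rb,\gb(t)\ra=0$ and $\|\gb(t)\|_\rb\le L/(\sqrt{r_*}(1-\sigma))$. Use $\|\gb\|^2\le\|\gb\|_\rb^2/r_*$ and sum over $k$.
\end{proof}

\begin{theorem}\label{thm:C}
Let Assumptions~\ref{as:L}--\ref{as:M} hold, and let $\alpha(t)=1/\sqrt{t+1}$. Then \textbf{ODA-C} satisfies \eqref{eq:regret} with
\[
K=\frac{2\sqrt nL}{r_*(1-\sqrt{1-\lambda})}\le\frac{nL}{r_*^{3/2}(1-\sqrt{1-\lambda})}.
\]
\end{theorem}

\begin{proof}
Assumption~\ref{as:M} implies $\rb^\top M=\rb^\top$, so Lemma~\ref{lem:spectral} applies with $\sigma=\sqrt{1-\lambda}$ and gives $\Delta\le K/2$. From $1/r_*\ge n\ge2$ we get both $nL\le K/2$ and the displayed inequality. Apply Corollary~\ref{cor:basic}.
\end{proof}

With the larger of these two constants, \eqref{eq:regret} is exactly \cite[Theorem 3]{LNR}.

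\section{\textbf{ODA-PS} and its regret bound}\label{sec:PS}

\subsection{\textbf{ODA-PS}}

This algorithm uses model (G2). Let $d_j(t)$ be the out-degree of $j$ in $\Gc(t)$, counting the self-loop. Set $A_{ij}(t)=1/d_j(t)$ if $\Gc(t)$ has an edge from $j$ to $i$, and $A_{ij}(t)=0$ otherwise. Starting from $w_i(0)=1$ and $\zb_i(0)=0$, the agents compute
\begin{equation}\label{eq:PS}
w_i(t+1)=\sum_jA_{ij}(t)w_j(t),\qquad
\zb_i(t+1)=\sum_jA_{ij}(t)\zb_j(t)+nu_i(t)\eb_i,
\end{equation}
and use the estimates $\yb_i(t)=\zb_i(t)/w_i(t)$. As in \cite{LNR}, let $\gamma=\inf_{i,t}w_i(t)\le1$.

To avoid boundary cases, we extend the process to $t<0$ with complete digraphs, $w_i(t)=1$, and $\ub(t)=\zb_i(t)=\bzb(t)=0$. Then \eqref{eq:PS} holds for every integer $t$, and the blocks with $\ell\le0$ also have strongly connected unions.

\subsection{Weight and disagreement of a set of agents}

Define the normalized weight and the weighted disagreement of agent $i$ by
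\[
p_i(t)=\frac{w_i(t)}n,\qquad
\qb_i(t)=p_i(t)\big(\yb_i(t)-\bzb(t)\big)=\frac{\zb_i(t)}n-p_i(t)\bzb(t).
\]
For $S\subseteq\Vc$, let $p_S$ and $\qb_S$ be their sums over $S$. Let $a_j=\sum_{i\in S}A_{ij}(t)$ be the fraction of the out-neighbors of $j$ that lie in $S$ in round $t$. Summing \eqref{eq:PS} over $S$ gives
\begin{equation}\label{eq:set}
p_S(t+1)=\sum_ja_jp_j(t),\qquad \qb_S(t+1)=\sum_ja_j\qb_j(t)+\bb_S(t),
\end{equation}
where $\bb_S(t)=\sum_{i\in S}u_i(t)\eb_i-p_S(t+1)\ub(t)$. Taking $S=\Vc$ shows that $p_\Vc\equiv1$ and $\qb_\Vc\equiv0$. The $k$th coordinate of $\bb_S(t)$ is $u_k(t)$ times a number in $[-1,1]$, so $\|\bb_S(t)\|\le\sqrt nL$.

We first check that the weights stay away from zero. A factorial bound of this kind is known for the stationary distribution of a fixed digraph \cite{ACP}.

\begin{lemma}\label{lem:weight}
Under (G2), $\gamma\ge n^{2-B}(n!)^{-B}\ge\frac12n^{3-nB}$.
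\end{lemma}

\begin{proof}
Let $|S|=m\ge1$, and let $S'\supseteq S$ consist of the agents with an out-neighbor in $S$ in round $t$. Each of them has at most $n-m$ out-neighbors outside $S$, so \eqref{eq:set} gives
\[
p_S(t+1)\ge\frac{p_{S'}(t)}{n-m+1}.
\]
Iterate this backward through a block. We lose a factor of at most $(n-m+1)^B$. If $S\ne\Vc$, the set gains an element, because some edge of the block enters $S$. By downward induction on $m$, we have $p_S\ge((n-m+1)!)^{-B}$ at the start of every block.

Every time is at most $B-1$ rounds after the start of a block, and an agent keeps at least a fraction $1/n$ of its weight in each round. Hence $p_i(t)\ge n^{1-B}(n!)^{-B}$, which is the first inequality. For the second, $n!\le2n^{n-2}$ gives $(n\cdot n!)^B\le(2/n)^Bn^{nB}\le2n^{nB-1}$.
\end{proof}

\subsection{Full regret analysis}

The next lemma is the main step.

\begin{lemma}\label{lem:cut}
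Under (G2), let $c=4Bn^{7/2}L/\gamma^2$. For all $t$ and all $S\subseteq\Vc$,
\begin{equation}\label{eq:inv}
\|\qb_S(t)\|\le c\,p_S(t)\big(1-p_S(t)\big).
\end{equation}
Consequently, $\Delta\le4Bn^4L/\gamma^2$.
\end{lemma}

\begin{proof}
We use strong induction on $t$. The left side of \eqref{eq:inv} vanishes if $t\le0$, $S=\emptyset$, or $S=\Vc$. In any other case, let $s$ be the last round before $t$ in which an edge joins $S$ and its complement, in either direction. Any $2B$ consecutive rounds contain a block, so $t-s\le2B$.

Let $a_j$ be the fractions in \eqref{eq:set} for round $s$. Form a random set $U$ by including each agent $j$ independently with probability $a_j$. In rounds $s+1,\dots,t-1$ no edge crosses the cut, so $p_S$ stays constant and $\qb_S$ changes only by $\bb_S$. Thus \eqref{eq:set} gives
\begin{equation}\label{eq:random}
p_S(t)=\E\,p_U(s),\qquad \qb_S(t)=\E\,\qb_U(s)+\sum_{\tau=s}^{t-1}\bb_S(\tau).
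\end{equation}
Some agent $k$ sends across the cut in round $s$. Because of its self-loop, it has out-neighbors on both sides. So $a_k$ and $1-a_k$ are both at least $1/n$, and one of them is at least $1/2$. Therefore
\[
\Var p_U(s)=\sum_jp_j(s)^2a_j(1-a_j)\ge\Big(\frac\gamma n\Big)^2\frac1{2n}=\frac{2B\sqrt nL}c .
\]
Applying the induction hypothesis at time $s$ to each value of $U$, we conclude that
\begin{align*}
\|\qb_S(t)\|&\le c\,\E\big[p_U(s)(1-p_U(s))\big]+2B\sqrt nL\\
&=c\,p_S(t)\big(1-p_S(t)\big)-c\Var p_U(s)+2B\sqrt nL\\
&\le c\,p_S(t)\big(1-p_S(t)\big).
\end{align*}
This proves \eqref{eq:inv}. For $S=\{i\}$ it gives $\|\yb_i(t)-\bzb(t)\|\le c$, so $\Delta\le\sqrt n\,c$.
\end{proof}

The regret bound now follows from Corollary~\ref{cor:basic}, and only a comparison of constants remains.

\begin{theorem}\label{thm:PS}
Let Assumptions~\ref{as:L}--\ref{as:G} hold, and let $\alpha(t)=1/\sqrt{t+1}$. Then \textbf{ODA-PS} satisfies \eqref{eq:regret} with $K$ equal to
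\[
K_0=\frac{4Bn^4L}{\gamma^2}+nL<\infty .
\]
It also satisfies \eqref{eq:regret} with $K$ equal to
\[
K_1=\frac{2\beta n^{3/2}L}{\gamma\,\theta(1-\theta)}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta=4$ and $\theta=(1-n^{-nB})^{1/B}$;
\item[(b)] every $\Gc(t)$ is regular, $\beta=2\sqrt2$, and $\theta=(1-1/(4n^3))^{1/B}$;
\item[(c)] every $\Gc(t)$ is regular, $\beta=\sqrt2$, and $\theta=\sup_{t\ge0}\sigma_2(A(t))<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Corollary~\ref{cor:basic} and Lemmas~\ref{lem:weight} and~\ref{lem:cut}.

In cases (a) and (b), $\theta=(1-1/N)^{1/B}$ for some $N\ge4$. Hence
\[
1-\theta\le\ln\frac1\theta\le\frac1{B(N-1)}\le\frac4{3BN},
\qquad\text{so}\qquad
K_1\ge\frac{3\beta\sqrt n}2\cdot\frac{nBNL}\gamma .
\]

(a) Here $N=n^{nB}$, and Lemma~\ref{lem:weight} gives $1/\gamma\le2N/n^3$. Thus $K_0\le(8+\frac14)\,nBNL/\gamma$. This is at most $K_1$, because $8+\frac14<6\sqrt2\le6\sqrt n$.

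(b) For regular digraphs $A(t)$ is doubly stochastic, so $w_i\equiv1$ and $\gamma=1$. With $N=4n^3$, we get $K_0\le5Bn^4L\le12\sqrt2\,Bn^{9/2}L\le K_1$.

(c) Again $w_i\equiv1$, so \eqref{eq:PS} is \eqref{eq:C} with $M=A(t)$ and $r_i=1/n$. A doubly stochastic matrix $A$ has operator norm $\sigma_2(A)$ on $\one^\perp$. Lemma~\ref{lem:spectral} with $\sigma=\theta$ gives $\Delta+nL\le2n^{3/2}L/(1-\theta)\le K_1$, and Corollary~\ref{cor:basic} applies.
\end{proof}

With $K=K_1$, \eqref{eq:regret} is exactly \cite[Theorem 5]{LNR}, and (a)--(c) are the three choices of constants listed there.

\begin{remark}
The bound with $K_1$ also holds when $B=1$ and $\Gc(0)$ is arbitrary. Lemma~\ref{lem:weight} then loses a factor of $2$, because the backward iteration stops at time $1$, where $p_S(1)\ge\frac{m}{n(n-m+1)}\ge\frac1{2(n-m+1)!}$. In Lemma~\ref{lem:cut} we may halve $c$, because the sum in \eqref{eq:random} has at most one nonzero term. The two changes cancel in (a), and (b) and (c) are unaffected.
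\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the regret bounds of \cite{LNR} for both algorithms from first principles, including all their stated constants. For push-sum, the proof rests on one observation: each message that crosses a cut produces enough variance to pay for the perturbations that arrive before the next crossing. Since Lemma~\ref{lem:cut} uses only the boundedness of the updates, it applies whatever rule generates them.

\end{document}
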